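\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}

\begin{document}
\title{Sharp sample complexity of the convex-hull\\ scenario approach for non-convex design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chance constrained program with non-convex cost can be approximated by optimizing over the convex hull of the solutions of $M$ convex scenario programs in $\R^n$. The known guarantees for this hull rest on Carath\'eodory's theorem. For violation level $\epsilon$ and confidence $1-\beta$, the best of them needs about $((n+1)\ln M+\ln(1/\beta))/\epsilon$ samples. In this paper, we show that the coefficient $n+1$ can always be replaced by $\lfloor n/2\rfloor$. If the programs search along random rays from a robustly feasible point, it can be replaced by $1$. Both coefficients are optimal, so that in every fixed dimension we obtain the exact leading term of the sample complexity. The hull is left unchanged, and no assumption is made on the distribution of the uncertainty. We also apply the results to randomized Model Predictive Control.
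\end{abstract}

\section{Introduction}
Control specifications for uncertain plants are often posed as chance constraints, which may fail with a small prescribed probability. Since that probability is rarely computable, the scenario approach replaces it with finitely many sampled constraints \cite{CC06}. For convex programs, the number of samples that makes the optimizer feasible with high confidence is known exactly \cite{CG08,Cal10}.

With a non-convex cost, a solver may return any feasible point, and one needs a guarantee for a whole set. Statistical learning theory provides one when the constraints have finite Vapnik--Chervonenkis (VC) dimension \cite{ATC09}. Other a-priori guarantees use margins and a specific form of the constraints \cite{Lau23}, additive uncertainty \cite{Gal26}, or the scaling of a set of fixed shape \cite{Mam22}. The guarantees in \cite{CGR18,GC25,PFM20} are evaluated a posteriori from the size of a support subsample, which may be the entire sample.

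Grammatico, Zhang, Margellos, Goulart and Lygeros \cite{G14} gave an a-priori guarantee that needs only convexity of the uncertain constraint. They solve $M$ convex scenario programs on one sample, and then minimize the non-convex cost over the convex hull of the solutions. Every point of the hull is a combination of $n+1$ solutions, and the factor $n+1$ enters their sample size, as well as its refinement based on \cite{CL13}. To our knowledge, these are still the best bounds for the hull under general convex constraints.

The purpose of this paper is to determine the correct factor. Our contributions are the following.
\begin{itemize}
\item For every choice of the $M$ programs, we reduce the coefficient of $\ln M$ in the sample size from $n+1$ to $\lfloor n/2\rfloor$.
\item For programs that search along well-spread rays, in particular random ones, we reduce it to $1$. The dimension then disappears from the leading term.
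\item We prove matching lower bounds in both cases.
\end{itemize}
Our bounds hold for all parameter values, but they contain a remainder polynomial in $n$. They improve on \cite{G14} when $M$ is large relative to the dimension.

Section \ref{sec:back} states the problem, and Section \ref{sec:main} the main results. Section \ref{sec:disc} compares them with earlier work. Section \ref{sec:mpc} treats Model Predictive Control (MPC), and Section \ref{sec:concl} concludes. The Appendices contain the extremal examples (Appendix \ref{app:ex}), the proofs (Appendix \ref{app:proofs}) and the measurability arguments (Appendix \ref{app:meas}).

\subsection*{Notation}
We write $\conv$ for convex hull, $\vol$ for volume in $\R^n$, $\mathbb B$ for the Euclidean unit ball, and $[M]:=\{1,\dots,M\}$. We set $\kappa:=\lfloor n/2\rfloor$ and $\bar\epsilon:=-\ln(1-\epsilon)$, so that $\bar\epsilon\ge\epsilon$ and $\bar\epsilon/\epsilon\to1$ as $\epsilon\to0$. Constants in $O(\cdot)$ are absolute.

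\section{Technical background and problem statement}\label{sec:back}
Given a probability space $(\Delta,\mc F,\PP)$ and a possibly non-convex cost $J$, consider the Chance Constrained Program
\begin{equation}\label{eq:ccp}
\mathrm{CCP}(\epsilon):\quad \min_{x\in\mc X}J(x)\quad\text{sub. to: }\ \PP(\{\delta\mid g(x,\delta)\le0\})\ge1-\epsilon .
\end{equation}
For a multi-sample $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ drawn from $\PP^N$ and for $k\in[M]$, let $x_k^\star(\omega)$ be the optimizer of
\begin{equation}\label{eq:spk}
\mathrm{SP}_k[\omega]:\quad \min_{x\in\mc C_k\cap\mc X}c_k^\top x\quad\text{sub. to: }\ g(x,\delta^{(i)})\le0\ \ \forall i\in[N].
\end{equation}
The vectors $c_k$ and the sets $\mc C_k$ are chosen before sampling. The method of \cite{G14} minimizes $J$ over
\[
\X_M(\omega):=\conv\{x_1^\star(\omega),\dots,x_M^\star(\omega)\},
\]
where infeasible programs contribute no point.

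\begin{standing}[Regularity]
We have $n\ge2$ and $M\ge n+1$. The set $\mc X\subset\R^n$ is compact and convex, and each $\mc C_k$ is closed and convex. The function $g:\R^n\times\Delta\to\R$ is convex in $x$ and measurable in $\delta$. Ties in \eqref{eq:spk} are broken by minimizing, in sequence, finitely many fixed real-valued convex functions that single out one point, for instance the coordinates. \qed
\end{standing}

\begin{definition}[Probability of violation \cite{G14}]
For $\X\subseteq\mc X$, let $V(\X):=\sup_{x\in\X}\PP(\{\delta\mid g(x,\delta)>0\})$, with $V(\varnothing):=0$. \qed
\end{definition}

If $V(\X_M(\omega))\le\epsilon$, every point of the hull is feasible for \eqref{eq:ccp}. Our problem is therefore to bound
\[
F_N(\epsilon):=\PP^N\left(\{\omega\in\Delta^N\mid V(\X_M(\omega))>\epsilon\}\right).
\]

\subsection{Known results on convex hulls of scenario solutions}
Let $\zeta\le n$ bound Helly's dimension of the programs \eqref{eq:spk}, and let $\Phi(\epsilon,\zeta,N):=\sum_{i<\zeta}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. The main result of \cite[Theorem 2]{G14} is
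\begin{equation}\label{eq:old1}
F_N(\epsilon)\le M\,\Phi\left(\tfrac{\epsilon}{n+1},\zeta,N\right).
\end{equation}
The variant in \cite[Corollary 1]{G14}, which follows \cite{CL13}, is
\begin{equation}\label{eq:old2}
F_N(\epsilon)\le\binom M{n+1}\Phi\left(\epsilon,(n+1)\zeta,N\right).
\end{equation}
We use neither bound in our proofs.

\section{Convex hulls of scenario solutions:\\ sharp probabilistic guarantees}\label{sec:main}

\subsection{Main results}
Our first statement replaces the factor $\binom M{n+1}$ in \eqref{eq:old2} by essentially $M^{\lfloor n/2\rfloor}$.

\begin{theorem}\label{th:gen}
There is an absolute constant $C$ such that, for all $\epsilon,\gamma\in(0,1)$ and $N\ge1$, the bound
\begin{equation}\label{eq:main}
F_N(\epsilon)\le M^{(1+\gamma)\alpha}\left(\frac{2n(1+\epsilon N)}{\gamma}\right)^{Cn^4/\gamma^2}\bigl(1-(1-\gamma)\epsilon\bigr)^N
\end{equation}
holds with $\alpha=\lfloor n/2\rfloor$. \qed
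\end{theorem}

A suitable choice of the programs does better. Suppose that $x^0\in\mc X$ satisfies $g(x^0,\delta)\le0$ for all $\delta$. Given unit vectors $d_1,\dots,d_M$, the \emph{ray design} is
\[
\mc C_k:=\{x^0+\lambda d_k\mid\lambda\ge0\},\qquad c_k:=-d_k .
\]
Each program then has one decision variable. This construction is proposed in \cite[Remark 2]{G14}. We require that no thin convex set contain many of the directions.

\begin{definition}[Spread directions]\label{def:spread}
Let $m:=\lceil4n\ln M\rceil$ and $v_0:=\vol(\mathbb B)/(2^nn!\,M)$. The directions are \emph{spread} if $\vol\conv(\{0\}\cup\{d_k\mid k\in\mc I\})>v_0$ for every $\mc I\subseteq[M]$ with $|\mc I|>m$. \qed
\end{definition}

\begin{lemma}\label{lem:spread}
Independent directions, uniform on the unit sphere, are spread with probability at least $1-M^{-2n}$. \qed
\end{lemma}

The property involves neither $g$ nor $\PP$. Hence one successful draw of the directions serves for all problems.

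\begin{theorem}\label{th:ray}
For a ray design with spread directions, \eqref{eq:main} holds with $\alpha=1$. \qed
\end{theorem}

We now give the resulting sample size. Let
\[
\Lambda_\alpha:=\alpha\ln M+\ln(1/\beta).
\]

\begin{corollary}\label{cor:N}
Let $\alpha$ be as in Theorem \ref{th:gen} or Theorem \ref{th:ray}, and let $\epsilon,\beta\in(0,1/2]$ and $\gamma\in(0,1)$. There is an absolute constant $C'$ such that, if
\begin{equation}\label{eq:N}
N\ge\frac1{\bar\epsilon}\left((1+\gamma)\Lambda_\alpha+C'\,\frac{n^4}{\gamma^2}\ln\frac{2n}{\gamma}\right),
\end{equation}
then, with probability at least $1-\beta$, every point of $\X_M(\omega)$ is feasible for $\mathrm{CCP}(\epsilon)$. \qed
\end{corollary}

\subsection{On the optimality of the sample size}
Neither value of $\alpha$ can be lowered.

\begin{theorem}\label{th:low}
Let $\epsilon,\beta\in(0,1/2]$ and $\bar\epsilon N<\Lambda_\alpha-n\ln n$.
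\begin{enumerate}
\item If $\alpha=\lfloor n/2\rfloor$, there is a problem with $F_N(\epsilon)>\beta$. Its programs can be taken with $\mc C_k=\R^n$, or as a ray design.
\item If $\alpha=1$, then for any distinct directions there is a problem whose ray design has $F_N(\epsilon)>\beta$. \qed
\end{enumerate}
\end{theorem}

For a class of problems, let $N^\star$ be the least integer such that $F_N(\epsilon)\le\beta$ throughout the class for all $N\ge N^\star$. Theorem \ref{th:low}, and Corollary \ref{cor:N} with $\gamma=\Lambda_\alpha^{-1/3}$, give the following.

\begin{corollary}\label{cor:exact}
For $\epsilon,\beta\in(0,1/2]$,
\[
\Lambda_\alpha-n\ln n\ \le\ \bar\epsilon N^\star\ \le\ \Lambda_\alpha+O\left(n^4\Lambda_\alpha^{2/3}\ln(n\Lambda_\alpha)\right).
\]
Here $\alpha=\lfloor n/2\rfloor$ for the class of all problems with given $n$ and $M$, and $\alpha=1$ for the class of ray designs with given distinct spread directions. Thus, for fixed $n$, we have $N^\star\sim\Lambda_\alpha/\bar\epsilon$ as $M/\beta\to\infty$, uniformly in $\epsilon$. \qed
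\end{corollary}

\section{Discussion and comparisons}\label{sec:disc}

\subsection{Comparison with the bounds based on Carath\'eodory's theorem}
For fixed $n$, small $\epsilon$ and $M/\beta\to\infty$, the leading terms of $\epsilon N$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Bound \eqref{eq:old1} & $(n+1)\ln M+(n+1)\ln(1/\beta)$\\
Bound \eqref{eq:old2} & $(n+1)\ln M+\ln(1/\beta)$\\
Theorem \ref{th:gen} (optimal) & $\lfloor n/2\rfloor\ln M+\ln(1/\beta)$\\
Theorem \ref{th:ray} (optimal) & $\ln M+\ln(1/\beta)$\\
\hline
\end{tabular}
\end{center}
For fixed $\beta$ and $M\to\infty$, the sample size thus falls by a factor larger than $2$ in general, and by the factor $n+1$ for spread rays. In the latter case, and for every design when $n\le3$, the entire hull needs to leading order no more samples than a union bound over its $M$ generators.

The remainder in \eqref{eq:N} is large, and we have not optimized it. For moderate $M$, the bounds \eqref{eq:old1} and \eqref{eq:old2} give smaller numbers. We do not know the optimal order of the remainder.

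\subsection{Comparison with geometric sampling methods}
The exponent $\lfloor n/2\rfloor$ is the one in the upper bound theorem for polytopes \cite{McM70}. It does not follow from a union bound over the facets of $\X_M$, because the sample decides which tuples of optimizers form facets. We use instead a recursion on simplices (Lemma \ref{lem:cert}). If a simplex contains a rarely violated point, one of its vertices can be dropped at a small loss. Otherwise, either many constraints violated by one of its vertices can be identified cheaply, or the simplex lies in one of a few small sets.

Several ingredients are borrowed. The ghost sample is from \cite{VC71}, and the count of rarely violated optimizers is the argument of Clarkson and Shor \cite{CS89}. The cover in the general case is a fractional form of shallow cuttings \cite{CS89,Mat92}; see also the halfspace containers in \cite{BKMS21}. The cover for rays adapts economic cap coverings \cite{BL88} and the engulfing of sections of convex functions \cite{CG96}.

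\section{Randomized MPC of nonlinear control-affine systems}\label{sec:mpc}
Consider a system $\xi^+=f(\xi,\delta)+G(\xi,\delta)u$, measurable in $\delta$, with compact convex constraints $u\in\mathbb U\subset\R^n$ and $\xi^+\in\Xi$. The scheme in \cite[Section V]{G14} restricts the first input to the hull of $M$ line searches from an input $\hat u$. It uses about $\frac e{e-1}(n+1)\ln(M/\beta)/\epsilon$ samples for the first-stage constraint.

For a given state $\xi$, the function $g(u,\delta):=\dist(f(\xi,\delta)+G(\xi,\delta)u,\Xi)$ is convex in $u$. Corollary \ref{cor:N} therefore gives the same first-stage guarantee under \eqref{eq:N}. One may take $\alpha=\lfloor n/2\rfloor$ for any $\hat u$, and $\alpha=1$ if $\hat u$ is robustly feasible and the directions are spread.

\section{Conclusion}\label{sec:concl}
We have found the leading term of the sample complexity for convex hulls of scenario solutions. The coefficient of $\ln M$ is $\lfloor n/2\rfloor$ in the worst case, and $1$ for spread rays from a robustly feasible point. Reducing the remainder enough to gain at moderate $M$ is an open problem.

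\appendices
\section{Examples attaining the bounds}\label{app:ex}
We prove Theorem \ref{th:low}. We first choose distinct unit vectors $p_1,\dots,p_M$, divided into $\alpha$ groups of at least $M':=\lfloor M/\alpha\rfloor\ge M/(2\alpha)$ vectors. In part 1, the groups lie in $\kappa$ mutually orthogonal planes. In part 2, there is one group and $p_k:=d_k$.

Let $\mc X:=\mathbb B$. Let $\delta\in\{0,1\}^M$ have independent entries, each equal to $1$ with probability $\pi$, and set
\[
g(x,\delta):=\dist\bigl(x,\conv(\{0\}\cup\{p_k\mid\delta_k=1\})\bigr).
\]
The origin is robustly feasible. Take $c_k:=-p_k$, and let $\mc C_k$ be either $\R^n$ or the ray through $p_k$. We say that $k$ \emph{survives} if $\delta_k^{(i)}=1$ for all $i\in[N]$. In that case $x_k^\star=p_k$.

Suppose that every group has a survivor, and choose one from each, say $k_1,\dots,k_\alpha$. Put $u:=\sum_jp_{k_j}$ and $y:=u/\alpha\in\X_M$. We have $u^\top y=1$ and $u^\top p_k\le1$, with equality only for the chosen indices. The chosen vectors are linearly independent. Hence $g(y,\delta)=0$ if and only if $\delta_{k_j}=1$ for all $j$, and $V(\{y\})=1-\pi^\alpha$.

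The hypothesis gives $M^\alpha(1-\epsilon)^N>n^n\beta\ge(2\alpha)^{2\alpha}\beta$. Choose $\pi^\alpha<1-\epsilon$ so close to $1-\epsilon$ that $M^\alpha\pi^{\alpha N}>(2\alpha)^{2\alpha}\beta$. Then $V(\{y\})>\epsilon$, and $w:=M'\pi^N>2\alpha\beta^{1/\alpha}$. The groups are independent, and each has a survivor with probability at least $1-e^{-w}\ge w/(1+w)$. Since $1-\beta^{1/\alpha}\ge(1-\beta)/\alpha\ge1/(2\alpha)$, we get $w/(1+w)>\beta^{1/\alpha}$. Therefore $F_N(\epsilon)>\beta$. \hfill$\blacksquare$

\section{Proofs}\label{app:proofs}
Besides the theorems of Helly and Carath\'eodory, we use these standard facts.
\begin{itemize}
\item[(F1)] An $n$-polytope with at most $s$ vertices has at most $2s^\kappa$ facets \cite{McM70}.
\item[(F2)] A nonempty finite set $Z\subset\R^n$ has a \emph{centerpoint} $z\in\conv Z$: every closed halfspace containing $z$ contains at least $|Z|/(n+1)$ points of $Z$ \cite{Mat02}.
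\item[(F3)] A convex body $\Sigma$ with centroid $c$ satisfies $c+(\Sigma-\Sigma)/(n+1)\subseteq\Sigma$ \cite[Section 2.3]{Sch14}.
\item[(F4)] For a convex body $Q$ and $s\ge1$, there are $O(n^{n+2}s\ln(n^ns))$ nonzero points that meet every convex body in $Q$ of volume at least $\vol(Q)/s$. Indeed, by John's theorem such a body contains an ellipsoid with at least $n^{-n}$ of its volume. Ellipsoids have VC dimension $O(n^2)$, so the $\varepsilon$-net theorem for the uniform measure on $Q$ applies \cite{HW87,Mat02}.
\item[(F5)] A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ \cite{KB80}.
\end{itemize}

\subsection*{Proof of Lemma \ref{lem:spread}}
Almost surely, any $n$ of the directions are linearly independent. Suppose that $m+1$ of them have, together with $0$, a hull of volume at most $v_0$. Choose $n$ of these with the largest absolute determinant, which is at most $n!\,v_0$. By Cramer's rule, the other $q:=m+1-n$ lie in the parallelepiped of their combinations with coefficients in $[-1,1]$. Its volume is at most $\vol(\mathbb B)/M$.

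The parallelepiped is convex and contains $0$, so an independent uniform unit vector falls in it with probability at most $1/M$. The failure probability is thus at most $\binom Mn\binom MqM^{-q}\le M^n/q!$. Since $q\ge3n\ln M+1\ge e^2$, we have $q!\ge(q/e)^q\ge e^q\ge M^{3n}$. \hfill$\blacksquare$

\subsection*{Auxiliary results for Theorems \ref{th:gen} and \ref{th:ray}}
Let $K_i$, $i\in\mc J$, be finitely many compact convex sets, possibly empty. Put $A(x):=\{i\in\mc J\mid x\notin K_i\}$ and $A(I):=\bigcup_{x\in I}A(x)$. By convexity,
\begin{equation}\label{eq:conv}
A(y)\subseteq A(I)\qquad\text{for all }y\in\conv I .
\end{equation}
Fix an integer $\sigma\ge1$. A point $z$ is \emph{heavy} if $|A(z)|\ge(n+1)\sigma$, and \emph{light} otherwise. A \emph{heavy halfspace} is a closed halfspace all of whose points are heavy.

We treat two cases together. In each we define a size $v(Y)$ for finite sets $Y$, and parameters that depend only on $n$ and $\gamma$.

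\emph{Case G (general).} Let $v(Y):=|Y|$, $\alpha:=\kappa$, and
\[
s:=(2n/\gamma)^{15/\gamma},\quad\rho:=6n^2(\ln s)/s,\quad L:=4\,n!\,s^\kappa,\quad b:=4(n+1)s .
\]

\emph{Case R (rays).} Here every $K_i$ contains $0$. Let $Q(Y):=\conv(\{0\}\cup\{y/\|y\|\mid y\in Y,\,y\ne0\})$, $v(Y):=\vol Q(Y)/v_0$, $\alpha:=1$, and
\[
s:=(2n)^{8n/\gamma},\quad\rho:=(24(n+1))^n/s,\quad L:=3^ns .
\]
Let $b$ be the bound in (F4).

In both cases
\begin{equation}\label{eq:par}
\rho<1,\qquad 3L\le\rho^{-(1+\gamma)\alpha},\qquad\ln(Lb)=O\left(n\gamma^{-1}\ln(2n/\gamma)\right).
\end{equation}
The last relation is immediate, and the first follows from the second. To check the second in Case G, note that $3L\le(3n^3s)^\kappa$. It thus suffices that $3n^3(6n^2\ln s)^2\le s^\gamma$. With $X:=2n/\gamma>4$, the left side is at most $X^7(15X^2)^2\le X^{15}=s^\gamma$. In Case R it suffices that $3^{n+1}(24(n+1))^{2n}\le s^\gamma$, and the left side is at most $1944^n(2n)^{2n}\le(2n)^{8n}$.

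\begin{lemma}\label{lem:rem}
Let $P\subset\R^n$ be finite and let $z$ be heavy. There are a set $U(z)\subseteq P$ and at most $((n+1)\sigma)^n$ subsets of $\mc J$, each of cardinality $\sigma$, such that:
\begin{enumerate}
\item for every $x\in U(z)$, the set $A(x)$ contains one of these subsets;
\item $z\notin\conv(P\setminus U(z))$, and in Case R also $z\notin\conv(\{0\}\cup(P\setminus U(z)))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h:=(n+1)\sigma$ indices in $A(z)$. For each, choose a closed halfspace $H_i\ni z$ that is disjoint from $K_i$ and whose boundary avoids $P$. Let $U(z)$ consist of the points of $P$ lying in at least $\sigma$ of the $H_i$. The boundaries divide $\R^n$ into at most $\sum_{i\le n}\binom hi\le h^n$ cells. For each cell meeting $U(z)$, choose $\sigma$ indices whose halfspaces contain it. This proves part 1.

Each point of $P\setminus U(z)$, and the origin in Case R, lies in fewer than $\sigma$ of the $H_i$. Any $n+1$ such points are therefore all outside a single $H_i$, and their hull does not contain $z$. Carath\'eodory's theorem gives part 2.
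\end{proof}

A \emph{fractional cover} of a family of sets is an assignment of numbers $\mu(Y)\ge0$ such that $\sum_{Y\supseteq I}\mu(Y)\ge1$ for each member $I$. Its \emph{weight} is $\sum_Y\mu(Y)$.

\begin{lemma}\label{lem:cov}
Let $P$ be finite with $v(P)\le\bar v$, where $\bar v>0$. One can choose at most $b$ heavy points $z$ such that $P':=P\setminus\bigcup_zU(z)$ has the following property. The nonempty subsets of $P'$ that lie in a heavy halfspace have a fractional cover, of weight at most $L$, by sets $Y\subseteq P'$ with $v(Y)\le\rho\bar v$.
\end{lemma}

\begin{proof}[Proof in Case G]
Start with $P'=P$. As long as some heavy halfspace $H$ has $|H\cap P'|>\bar v/(4s)$, take a centerpoint $z$ of $Z:=H\cap P'$ and remove $U(z)$ from $P'$. The point $z$ is heavy because it lies in $H$. By Lemma \ref{lem:rem}, some closed halfspace contains $z$ and misses $Z\setminus U(z)$. By (F2), at least $|Z|/(n+1)$ points are removed. The process therefore stops after at most $b$ rounds.

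It remains to cover the nonempty sets $Z=H\cap P'$ with $H$ heavy. They now satisfy $|Z|\le\bar v/(4s)$. If $\bar v<4s$, there are none. If $|P'|\le\rho\bar v$, the single set $P'$ is a cover. Otherwise put $s':=\lfloor s|P'|/\bar v\rfloor$. Since $s|P'|/\bar v>6n^2\ln s$, we have
\[
2n+2\le s'\le\min\{s,|P'|\},\qquad s'-n\ge s|P'|/(4\bar v).
\]
Each $Z$ can be strictly separated from $P'\setminus Z$ by a hyperplane. This is the only geometric property we use below, and it survives small perturbations. So we may assume that $P'$ is in general position.

Let $R$ be a uniformly random subset of $P'$ with $s'$ elements. A given $Z$ meets $R$ with probability at most $s'|Z|/|P'|\le1/4$. Call $R$ \emph{good} if no facet of $\conv R$ has more than $\rho\bar v/n$ points of $P'$ strictly beyond it. A union bound over the $n$ sample points spanning a facet, and over its two sides, shows that $R$ fails to be good with probability at most
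\[
2\binom{s'}n\exp\left(-\frac{(s'-n)\rho\bar v}{n|P'|}\right)\le s^ne^{-s\rho/(4n)}=s^{-n/2}\le\frac14 .
\]

Fix a good $R$, and place the origin in the interior of $\conv R$. The polar polytope is simple, and by (F1) it has at most $2s^\kappa$ vertices. Hence it has at most $2\,n!\,s^\kappa$ flags $G_0\subset\dots\subset G_{n-1}$ of faces with $\dim G_i=i$. Choose a vertex $u_G$ of each face $G$, and associate with each flag the set
\[
Y:=\{x\in P'\mid u_{G_i}^\top x>1\text{ for some }i\}.
\]
Since $R$ is good, $|Y|\le\rho\bar v$.

Every boundary point of the polar lies in $\conv\{u_{G_0},\dots,u_{G_{n-1}}\}$ for some flag. This follows by induction on the dimension of a face $G$ containing the point: extend the segment from $u_G$ through the point to a facet of $G$. If $Z\cap R=\varnothing$, separation gives a boundary point $u$ of the polar with $u^\top x>1$ on $Z$. Then $Z\subseteq Y$ for the corresponding flag.

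Let $\mu(Y)$ be twice the probability that $R$ is good and produces $Y$. Each $Z$ is contained in a produced set with probability at least $1/2$. Thus $\mu$ is a fractional cover, of weight at most $4\,n!\,s^\kappa=L$.
\end{proof}

\begin{proof}[Proof in Case R]
If $v(P)\le\rho\bar v$, take $P'=P$ as the cover. Otherwise put $w:=\bar vv_0/s$. By (F4), a set $\mc Z$ of at most $b$ nonzero points meets every convex body in $Q(P)$ of volume at least $w$.

For $\xi\ne0$ and $Y\subseteq P$, let $\ex(\xi,Y)$ be the farthest point of $\conv(\{0\}\cup Y)$ on the ray through $\xi$. For each $\xi\in\mc Z$, choose the heavy point $z_\xi$ nearest to $0$ among the finitely many points $\ex(\xi,Y)$, if there is one. These choices define $P'$. Then
\begin{equation}\label{eq:light}
\ex(\xi,P')\text{ is light for all }\xi\in\mc Z .
\end{equation}
Otherwise $z_\xi$ would lie between $0$ and $\ex(\xi,P')$, contrary to Lemma \ref{lem:rem}.

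If $v(P')\le\rho\bar v$, the single set $P'$ is a cover. So assume that $Q':=Q(P')$ has $\vol Q'>\rho\bar vv_0>w$. Let $f$ be the gauge of $\conv(\{0\}\cup P')$. It is convex, positively homogeneous, and finite and continuous on $Q'$. For nonzero $\xi\in Q'$ we have $\ex(\xi,P')=\xi/f(\xi)$.

Let $I\subseteq P'$ be nonempty and lie in a heavy halfspace. Since $0$ is light, the halfspace can be written as $\{x\mid u^\top x\ge1\}$. The convex set $\{\xi\in Q'\mid u^\top\xi\ge f(\xi)\}$ contains $Q(I)$, because $f(x)\le1\le u^\top x$ on $I$. By \eqref{eq:light} it misses $\mc Z$, so its volume is less than $w$. The level sets of a concave function below its maximum have zero volume. By continuity there is therefore $a>0$ such that
\[
\phi_I(\xi):=u^\top\xi-f(\xi)+a,\qquad\Sigma_I:=\{\xi\in Q'\mid\phi_I(\xi)\ge0\}
\]
satisfy $\vol\Sigma_I=w$. Let $h_I>0$ be the maximum of $\phi_I$ on $Q'$, attained at $z_I$. Let $o_I$ be the centroid of $\Sigma_I$, and put
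\[
T_I:=\tfrac13(z_I+o_I+\Sigma_I)\subseteq\Sigma_I .
\]
Then $\vol T_I=3^{-n}w$, and $\phi_I\ge h_I/3$ on $T_I$ by concavity.

For $\xi\in Q'$, let $Y(\xi)$ be the union of all such $I$ with $\xi\in T_I$. Set
\[
\mu(Y):=3^nw^{-1}\vol\{\xi\in Q'\mid Y(\xi)=Y\}.
\]
This is a fractional cover, of weight $3^n\vol(Q')/w\le L$.

It remains to bound $v(Y(\xi))$ when $Y(\xi)$ is nonempty. Among the sets $I$ with $\xi\in T_I$, let $I'$ have the largest value $h:=h_{I'}$. Take any of these sets $I$ and any $x\in\Sigma_I$, and put $\eta:=x/(3(n+1))$. Since $0\in\Sigma_I$, (F3) gives $\xi\pm\eta\in\Sigma_I$. The functions $\phi_I$ and $\phi_{I'}$ differ by an affine function, so
\[
2\phi_{I'}(\xi)-\phi_{I'}(\xi+\eta)-\phi_{I'}(\xi-\eta)=2\phi_I(\xi)-\phi_I(\xi+\eta)-\phi_I(\xi-\eta)\le2h .
\]
It follows that $\phi_{I'}(\xi+\eta)\ge2h/3-h-2h=-7h/3$. By concavity,
\[
\phi_{I'}(\xi+\eta/8)\ge\tfrac78\cdot\tfrac h3-\tfrac18\cdot\tfrac{7h}3=0 .
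\]
Thus the convex set $24(n+1)(\Sigma_{I'}-\xi)$ contains each of these $\Sigma_I$, and hence contains $Q(Y(\xi))$. Its volume is $(24(n+1))^nw=\rho\bar vv_0$.
\end{proof}

The next lemma is the main step. Put $\tau:=(n+1)^2\sigma$ and $B:=b\,((n+1)\sigma)^n$. Call a set $I$ \emph{$(r,t)$-bad} if $1\le|I|\le r$ and $|A(y)|\ge t$ for some $y\in\conv I$.

\begin{lemma}\label{lem:cert}
Let $j,r,t\ge0$ be integers with $r\le n+1$. Let $P$ be finite with $v(P)\le\rho^{-j}$, and suppose that every $Y\subseteq P$ with $v(Y)\le1$ has at most $p$ points, where $p\ge1$. Then there are numbers $\lambda(W)\ge0$, indexed by the sets $W\subseteq\mc J$ with $|W|\ge t-r\tau$, such that
\[
\sum_{W\subseteq A(I)}\lambda(W)\ge1\quad\text{for every $(r,t)$-bad }I\subseteq P,
\]
and
\[
\sum_W\lambda(W)\le\Gamma(j,r,t):=p^{n+1}\,3^r(3L)^j(3B)^{\lceil t/\sigma\rceil}.
\]
\end{lemma}

\begin{proof}
We use induction on $j+r+t$, simultaneously for all $P$ and all families $(K_i)_{i\in\mc J}$. If there is no bad set, take $\lambda=0$. If $t\le r\tau$, put weight one on $W=\varnothing$. If $j=0$, put weight one on $A(I)$ for each of the at most $p^{n+1}$ bad sets; by \eqref{eq:conv}, $|A(I)|\ge t$.

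In the remaining case $j,r\ge1$ and $|\mc J|\ge t>\tau$. The light points then form a finite union of compact sets, so their convex hull $D$ is compact, possibly empty. By Carath\'eodory's theorem and \eqref{eq:conv}, $|A(z)|<\tau$ for $z\in D$. Apply Lemma \ref{lem:cov} with $\bar v=\rho^{-j}$ to obtain $P'$ and $\mu$. We divide the bad sets into three types.

\emph{Type 1: $I\not\subseteq P'$.} By Lemma \ref{lem:rem}, $A(I)$ contains a set $W_0$ of cardinality $\sigma$ from a fixed list of at most $B$ sets. The set $I$ is $(r,t-\sigma)$-bad for the family indexed by $\mc J\setminus W_0$. For each $W_0$ in the list, apply the induction hypothesis to that family, and move the weight of each $W$ to $W\cup W_0$. These unions have cardinality at least $t-r\tau$. The total weight is at most $B\,\Gamma(j,r,t-\sigma)=\Gamma(j,r,t)/3$.

\emph{Type 2: $\conv I$ contains a point $z\in D$.} Take $y\in\conv I$ with $|A(y)|\ge t$, so that $y\ne z$. Write $y=\sum_{x\in I}a_xx$ and $z=\sum_{x\in I}a'_xx$ as convex combinations, and put
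\[
\vartheta:=\min\{a_x/a'_x\mid a'_x>0\}<1 .
\]
Then $y':=(y-\vartheta z)/(1-\vartheta)$ lies in the hull of a proper subset $I'$ of $I$. By \eqref{eq:conv}, $A(y)\subseteq A(y')\cup A(z)$, so $I'$ is $(r-1,t-\tau)$-bad. Since $A(I')\subseteq A(I)$, the weights given by induction for $(j,r-1,t-\tau)$ serve for all sets of this type. They are carried by sets of cardinality at least $t-r\tau$, and their total is at most $\Gamma(j,r,t)/3$.

\emph{Type 3: $I\subseteq P'$ and $D\cap\conv I=\varnothing$.} By strict separation, $I$ lies in a heavy halfspace. Each $Y$ in the cover has $v(Y)\le\rho^{-(j-1)}$, so induction gives weights $\lambda_Y$ for its bad subsets. The weights $\sum_Y\mu(Y)\lambda_Y$ serve for all sets of this type. Their total is at most $L\,\Gamma(j-1,r,t)=\Gamma(j,r,t)/3$.

Adding the three systems of weights completes the induction.
\end{proof}

\subsection*{Proof of Theorems \ref{th:gen} and \ref{th:ray}}
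We use Case G for Theorem \ref{th:gen}. For Theorem \ref{th:ray} we translate $x^0$ to the origin and use Case R. Put $\nu:=\epsilon N$ and $\theta:=(1-(1-\gamma)\epsilon)^N$.

The weighted arithmetic--geometric mean inequality gives $\theta\ge\gamma^\nu$. Hence, if $\nu<(n+1)^3$, the right side of \eqref{eq:main} is at least $1$ for $C\ge2$. Assume that $\nu\ge(n+1)^3$, and set
\[
\ell:=\lceil3/\gamma\rceil,\qquad t:=\lfloor(\ell-1)\nu\rfloor,\qquad\sigma:=\lfloor\nu/(n+1)^3\rfloor .
\]
Then
\begin{equation}\label{eq:size}
t-(n+1)\tau\ge(\ell-3)\nu\ge(1-\gamma)\epsilon\,\ell N,\qquad\lceil t/\sigma\rceil\le2\ell(n+1)^3 .
\end{equation}

\emph{Step 1: ghost sample.} Draw $\ell N$ independent samples, indexed by $\mc J:=[\ell N]$, and let $K_i:=\{x\in\mc X\mid g(x,\delta^{(i)})\le0\}$. For $S\subseteq\mc J$, write $x_k^\star(S)$ and $\X_M(S)$ for the objects built from the samples in $S$. Let $E_S$ be the event that $|A(y)|\ge t$ for some $y\in\X_M(S)$.

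If $V(\X_M([N]))>\epsilon$, some point of this hull has violation probability above $\epsilon$. By (F5), it violates at least $t$ of the other $(\ell-1)N$ constraints with conditional probability at least $1/2$. Thus $F_N(\epsilon)\le2\,\PP^{\ell N}(E_{[N]})$.

By exchangeability, it suffices to fix the $\ell N$ samples and bound the probability of $E_S$ for a uniformly random $S\subset\mc J$ with $|S|=N$. A fixed $W\subseteq\mc J$ is disjoint from $S$ with probability at most $(1-|W|/(\ell N))^N$. By \eqref{eq:size}, this is at most $\theta$ if $|W|\ge t-(n+1)\tau$. By Bernoulli's inequality, it is at most $\theta^q$ if $|W|\ge qt$ for an integer $q\ge1$.

\emph{Step 2: counting optimizers.} Let $P_k$ be the set of optimizers $x_k^\star(S')$ over all $S'\subseteq\mc J$ for which the program is feasible. Each $x\in P_k$ is the optimizer for a set of at most $n$ constraints, which we call its basis. Indeed, the points of $\mc C_k\cap\mc X$ that strictly precede $x$ in cost and tie-break order form a convex set. This set misses $\bigcap_{i\in S'}K_i$, so by Helly's theorem it misses the intersection of at most $n$ of these $K_i$.

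For an integer $q\ge2$, retain each constraint independently with probability $1/q$. If the basis of $x$ is retained and no element of $A(x)$ is, then the optimizer is $x$. When $|A(x)|<q$, this has probability at least $q^{-n}(1-1/q)^{q-1}\ge q^{-n}/e$. These events are disjoint for distinct $x$, so
\begin{equation}\label{eq:count}
|\{x\in P_k\mid|A(x)|<q\}|\le eq^n .
\end{equation}

Since $A(x_k^\star(S))\cap S=\varnothing$, the probability that $|A(x_k^\star(S))|\ge t$ for some $k$ is at most
\[
M\sum_{q\ge1}e\,((q+1)t)^n\theta^q\le eMt^n\sum_{q\ge1}(2^n\theta)^q .
\]
This probability is therefore at most $2eM(2t)^n\theta$. For $2^n\theta\le1/2$ we sum the series, and otherwise the bound exceeds $1$.

\emph{Step 3: the hull.} Outside the event just estimated, all optimizers $x_k^\star(S)$ belong to
\[
P:=\{x\in P_1\cup\dots\cup P_M\mid|A(x)|<t\},
\]
which does not depend on $S$. If $E_S$ also occurs, Carath\'eodory's theorem gives an $(n+1,t)$-bad set $I\subseteq P$ with $A(I)\cap S=\varnothing$. With the weights of Lemma \ref{lem:cert}, we then have $\sum_{W\cap S=\varnothing}\lambda(W)\ge1$. By Markov's inequality and Step 1, this has probability at most $\Gamma(j,n+1,t)\,\theta$. Hence
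\begin{equation}\label{eq:final}
F_N(\epsilon)\le2\left(2eM(2t)^n+\Gamma(j,n+1,t)\right)\theta ,
\end{equation}
provided that $j$ and $p$ meet the hypotheses of Lemma \ref{lem:cert} for every realization of the samples.

\emph{Step 4: parameters.} In Case G, \eqref{eq:count} gives $v(P)\le eMt^n$, and $p=1$ is admissible. In Case R, $Q(P)\subseteq\mathbb B$ gives $v(P)\le2^nn!\,M$. Moreover, by Definition \ref{def:spread}, the nonzero points of a set $Y\subseteq P$ with $v(Y)\le1$ come from at most $m$ programs.

In both cases we may thus take $p:=1+emt^n$ and $j:=\lceil\ln\hat v/\ln(1/\rho)\rceil$, where $\hat v:=e\,2^nn!\,t^nM$. By \eqref{eq:par}, $(3L)^j\le3L\,\hat v^{(1+\gamma)\alpha}$. By \eqref{eq:par}, \eqref{eq:size} and $B\le b\nu^n$,
\[
\lceil t/\sigma\rceil\ln(3B)=O\left(n^4\gamma^{-2}\ln(2n\nu/\gamma)\right).
\]
Also $(n+1)\ln m\le\gamma\ln M+O(n\ln(2n/\gamma))$. Substituting in \eqref{eq:final} gives
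\[
F_N(\epsilon)\le M^{(1+2\gamma)\alpha}(2n\nu/\gamma)^{O(n^4/\gamma^2)}\,\theta .
\]
Applying this with $\gamma/2$ in place of $\gamma$ proves \eqref{eq:main}. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:N}}
Apply \eqref{eq:main} with $\gamma':=\gamma/7$, and put $E:=Cn^4/\gamma'^2$. For $\epsilon\le1/2$,
\[
1-(1-\gamma')\epsilon\le(1-\epsilon)(1+2\gamma'\epsilon)\le e^{-(1-2\gamma')\bar\epsilon}.
\]
Moreover, $E\ln(1+\epsilon N)\le\gamma'(1+\bar\epsilon N)+E\ln(E/\gamma')$. The logarithm of the right side of \eqref{eq:main} is therefore at most
\[
(1+\gamma')\alpha\ln M-(1-3\gamma')\bar\epsilon N+O\left(n^4\gamma^{-2}\ln(2n/\gamma)\right).
\]
Since $(1+\gamma)(1-3\gamma')\ge1+\gamma'$, this is at most $\ln\beta$ under \eqref{eq:N}, for $C'$ large enough. \hfill$\blacksquare$

\section{Measurability of the events}\label{app:meas}
The function $g$ is continuous in $x$ and measurable in $\delta$, hence jointly measurable. Applying \cite[Theorem 14.37]{RW98} to each stage of the tie-break shows that the optimizers are measurable on the measurable sets where they exist; see also \cite[Appendix C]{G14}.

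The sets $\{x\mid g(x,\delta)>0\}$ are open, so $x\mapsto V(\{x\})$ is lower semicontinuous by Fatou's lemma. Consequently, the events $\{V(\X_M)>\epsilon\}$ and $E_S$ do not change if only rational convex combinations of the optimizers are allowed. They are then countable unions of measurable events, which justifies the conditioning in Step 1.

\end{document}
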